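# The Cost of Signaling Through Orders in Supply Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the value of demand information sharing in a serial supply chain when firms may use any causal ordering policy and orders are multiples of a small unit $\Delta$. Holding and shortage costs are linear, lead times are fixed, and returns are allowed. Demand is a nondegenerate linear filter of i.i.d. shocks with a regular density, started from rest.

For two tiers and one source of shocks, the value of sharing is $(\Gamma+o(1))\Delta^{2/3}$, where $\Gamma>0$ comes from an explicit convex program. This holds if holding or shortage is cheaper at the supplier than at the retailer. It also holds if the supplier's full-information production filter is invertible, as it is for i.i.d. demand.

With $N$ upstream tiers the value has exact order $\Delta^{2/(2+\nu)}$, where $\nu$ is the smaller of $N$ and the dimension of the forecast information needed upstream. For $\nu\ge2$ the lower bound assumes a rank condition and holding costs that fall upstream. The lower bounds apply to every policy, including nonlinear, time-varying and randomized ones.

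*Key words:* value of information sharing; implicit communication; quantization; multi-echelon inventory

## 1. Introduction

An order moves goods, and it also tells the firm that receives it something about the market. When firms do not share demand data, orders are the only messages that travel upstream. The value of information sharing is therefore the cost of making orders do both jobs as well as they can be done.

This value has mostly been computed for a fixed replenishment rule or within a fixed class of rules. For linear rules it depends on invertibility, that is, on whether the supplier can recover demand shocks from past orders (Lee et al. 2000, Raghunathan 2001, Gaur et al. 2005). Caldentey et al. (2025) optimize over all stationary linear rules and find that sharing can still save a fixed fraction of total cost. Talwai et al. (2026) interpret the optimal rules as designed delays, and ask how a retailer can best convey demand through its orders.

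We answer that question without restricting the form of the policy. We require instead that orders come in whole units of size $\Delta$, and we study the regime in which a unit is small relative to the variability of demand.

Our first result is a sharp law for the two-tier chain with one source of shocks. Under either of the two conditions in Theorem 1, sharing is worth $(\Gamma+o(1))\Delta^{2/3}$. The theorem allows general lead times and autocorrelated demand. If demand is scaled by $\sigma$ and the unit is fixed, total cost grows like $\sigma$ while the value of sharing grows like $\sigma^{1/3}$.

Second, we identify the role of invertibility. When stock is cheaper to hold at the supplier, invertibility has no effect on either the exponent or the constant. When both of the supplier's cost rates exceed the retailer's, we show by example that it can change the constant.

Third, we treat longer chains and richer forecasts. Under the conditions of Theorem 2, sharing is worth order $\sigma^{\nu/(\nu+2)}$, where $\nu$ counts the independent numbers that must travel upstream in each period. The exponent approaches that of total cost only when the chain is long and the retailer's forecasts are also rich.

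## 2. A Serial Supply Chain Model

There are stages $0,1,\dots,N$ and periods $t=1,2,\dots$. Stage $0$ is the retailer. Stage $j<N$ orders from stage $j+1$, and stage $N$ orders from an unlimited source. Demand is
$$D_t=d+\sum_{n\ge0}\phi_n\cdot\epsilon_{t-n},\qquad \phi_n,\epsilon_t\in\mathbb R^k,\qquad \sum_n|\phi_n|<\infty .$$
The system starts from rest, so $\epsilon_t=0$ for $t\le0$. For $t\ge1$ all shock coordinates are i.i.d. with mean zero, finite moments of all orders, and a bounded, continuous, positive density $p$. The case $k=1$ includes Gaussian ARMA demand. Larger $k$ allows private forecast updates, as in Chen and Lee (2009).

Let $X^j_t$ be the cumulative orders of stage $j$ through period $t$, and let $X^{-1}_t$ be cumulative demand. All of these vanish for $t\le0$. The orders of stage $j$ arrive after $L_j\ge1$ periods. In period $t$ stage $j$ has shortfall $M^j_t$ and pays $\ell_j(M^j_t)$, where
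$$M^j_t=X^{j-1}_t-X^j_{t-L_j},\qquad \ell_j(m)=b_jm^++h_jm^-,\qquad b_j,h_j>0 .$$
The retailer backlogs its shortfall. Upstream stages cover theirs by expediting, so every order is filled. As in the linear literature, orders may be negative.

When $N=L_0=L_1=1$, the shortfall $M^1_t$ is the retailer's order minus the supplier's base-stock level. The dynamics and costs are then those of Talwai et al. (2026).

In each period the shock is realized and the stages order in sequence, starting with the retailer. Every order lies in $\Delta\mathbb Z$. Let $\mathcal F_t$ be generated by the shocks through period $t$ and by a common random seed that is independent of the shocks. We compare two regimes.

- **Full information (FI).** Every order in period $t$ may be any $\mathcal F_t$-measurable quantity.
- **No sharing (NS).** The retailer's order may be any $\mathcal F_t$-measurable quantity. The order of stage $j\ge1$ may be any function of the seed and of the orders placed so far by stage $j-1$.

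The cost of a policy is $\limsup_T\frac1T\sum_{t\le T}\sum_j\mathbb E\,\ell_j(M^j_t)$. Let $\mathcal C^{\rm FI}(\Delta)$ and $\mathcal C^{\rm NS}(\Delta)$ be the infima in the two regimes. The value of information sharing is
$$\mathcal V(\Delta)=\mathcal C^{\rm NS}(\Delta)-\mathcal C^{\rm FI}(\Delta).$$
Multiplying demand by $\sigma$ changes this value to $\sigma\mathcal V(\Delta/\sigma)$.

For $N=1$, replacing the supplier's rule by its newsvendor best response to the retailer's order process cannot raise cost. The infimum is therefore the same if the retailer designs its orders and a self-interested supplier follows.

Finally, put
$$\Lambda_j=L_0+\dots+L_j,\qquad \Lambda_{-1}=0,\qquad \Phi_n=\phi_0+\dots+\phi_n,\qquad c_j=\Phi_{\Lambda_j}.$$
The vector $c_j$ is the effect of today's shock on cumulative demand through the next $\Lambda_j$ periods. We assume throughout that demand is **nondegenerate**, meaning that $\phi_0,c_0,\dots,c_N$ are nonzero.

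## 3. Prior Results and Overview of Contributions

Caldentey et al. (2025) study two tiers with unit lead times, i.i.d. Gaussian demand and stationary linear policies. Let $\kappa$ be the weight of the retailer's cost relative to the supplier's. Sharing has no value when $\kappa\ge\sqrt5$. When $\kappa<\sqrt5$, the normalized no-sharing infimum is
$$\tfrac{\kappa}{2}\sqrt{5+2\lambda}+\tfrac12e^{-\lambda},\qquad\text{where }\kappa^2=(5+2\lambda)e^{-2\lambda}, \tag{1}$$
and this exceeds the full-information cost.

Talwai et al. (2026) approach (1) with ARMA policies. Caldentey et al. (2026) give constant-factor guarantees for correlated demand. Wen et al. (2026) solve the linear problem for MA(1) and AR(1) demand, and report an AR(1) case in which sharing saves 29%. Chen (1998) and Cachon and Fisher (2000) study batch orders, with reorder-point policies in the no-sharing regime.

That actions can carry messages is a classical theme of decentralized control (Witsenhausen 1968; see also Grover and Sahai 2010, Chen and Gündüz 2026). A real-valued action that is observed exactly can hide a message in its distant digits (Sandell and Athans 1974). This is why the question over all policies requires a unit $\Delta>0$.

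We use three further known ideas. The full-information benchmark is a decomposition in the manner of Clark and Scarf (1960). The factor $p^{1/3}$ below comes from high-resolution quantization (Bennett 1948, Panter and Dite 1951). Carrying each rounding error into the next message is standard in predictive coding.

To our knowledge, the following contributions are new.

1. Lower bounds on the value of sharing that hold for all no-sharing policies in this model (Theorems 1 and 2).
2. A two-tier policy that attains the bound with its constant, under the conditions of Theorem 1.
3. The exponent $2/(2+\nu)$ for serial chains, under the conditions of Theorem 2.

## 4. Signaling Through Orders

### 4.1. The Full-Information Benchmark

For $-1\le j\le N$, define the forecast $f^j_t$ and the safety position $y^j_t$ by
$$f^j_t=\mathbb E[X^{-1}_{t+\Lambda_j}\mid\mathcal F_t]=d\,(t+\Lambda_j)+\sum_{i\ge0}\Phi_{\Lambda_j+i}\cdot\epsilon_{t-i},\qquad y^j_t=X^j_t-f^j_t .$$
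Note that $y^{-1}_t=0$. For $j\ge0$ let $x^j_t=X^j_{t-L_j}-f^{j-1}_t$. For $j\ge1$, this is the position that stage $j-1$ would reach by ordering exactly the stock of stage $j$. For $t\ge L_j$,
$$y^{j-1}_t=x^j_t+M^j_t,\qquad x^j_t=y^j_{t-L_j}-\xi^j_t,\qquad \xi^j_t=\sum_{i=0}^{L_j-1}\Phi_{\Lambda_{j-1}+i}\cdot\epsilon_{t-i}. \tag{2}$$
The variable $\xi^j_t$ is independent of $\mathcal F_{t-L_j}$, and its law does not depend on $t$.

Starting from $F_0(x)=\ell_0(-x)$, define recursively
$$G_j(y)=\mathbb E\,F_j(y-\xi^j_t),\qquad F_j(x)=\min_m\{G_{j-1}(x+m)+\ell_j(m)\}.$$
Each $G_j$ is twice differentiable and strictly convex (Lemma 1 in the appendix). The minimizer $m^*_j(x)$ moves $x$ to the nearest point of the closure of the **band**
$$B_j=\{x:-b_j<G_{j-1}'(x)<h_j\},$$
which is a nonempty open interval. Let $y^*$ minimize $G_N$, and let $G^*=G_N(y^*)$. Define the nonnegative regrets
$$R_j(x,m)=G_{j-1}(x+m)+\ell_j(m)-F_j(x),\qquad H(e)=G_N(y^*+e)-G^*,$$
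$$\mathcal R_t=\sum_{j=1}^NR_j(x^j_t,M^j_t)+H(y^N_t-y^*).$$

**Proposition 1.** *Every policy of finite cost has cost $G^*+\limsup_T\frac1T\sum_{t\le T}\mathbb E\mathcal R_t$. Moreover, $G^*\le\mathcal C^{\rm FI}(\Delta)\le G^*+O(\Delta)$.*

The band is the source of the information problem. Inside it, the retailer's ideal order is exactly what the supplier has in stock, and that order reveals nothing further about demand. To say more the retailer must deviate, and the cost of a deviation is linear in its size.

**Example 1 (Pure delay with a message).** Take $N=L_0=L_1=1$, all cost rates equal to one, and $D_t=d+\epsilon_t$ with standard normal shocks and $d\in\Delta\mathbb Z$. Then $B_1=\mathbb R$, and the ideal policy is a pure delay: the retailer orders yesterday's demand.

Without sharing, fix a positive integer $n$. Let the retailer choose $M^1_t$ as $-x^1_t/n$ rounded to $\Delta\mathbb Z$, and let the supplier order $d+nM^1_t$. The supplier's position then stays within $n\Delta/2$ of its target. The expected regret is $O(1/n+\Delta+n^2\Delta^2)$, which is $O(\Delta^{2/3})$ when $n$ is of order $\Delta^{-2/3}$. ◇

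### 4.2. The Two-Thirds Law

Let $N=k=1$, and put
$$a(x,m)=[\ell_1(m)+G_0'(x)m]^+,\qquad A=\frac{c_1^2\,G_1''(y^*)}{24},\qquad u_t=y^*-\sum_{i=1}^{L_1-1}\Phi_{L_0+i}\,\epsilon_{t-i}.$$
Here $a(x,m)$ is the first-order price of the deviation $m$, and $A$ prices the supplier's estimation error. The variable $u_t$ is the predictable part of $x^1_t$ under the ideal policy.

**Definition 1 (Signaling cost).** A *kernel* is a measurable function $\pi(s,m)\ge0$ with $\int\pi(s,m)\,dm=1$ for every $s$. Let $\rho_\pi(m)=\int p(s)^{1/3}\pi(s,m)\,ds$ and
$$J(u,\pi)=\iint p(s)\,\pi(s,m)\,a(u-c_0s,m)\,dm\,ds+A\int\rho_\pi(m)^3\,dm .$$
Set $\gamma(u)=\inf_\pi J(u,\pi)$. The *signaling cost* is $\Gamma=\mathbb E\,\gamma(u_t)$, for any $t\ge L_1$.

A kernel assigns the shock $s$ to messages near $\Delta^{2/3}m$. The first term of $J$ is the cost of sending those messages. The second is the loss of precision when many shock values compete for the same messages. The function $J(u,\cdot)$ is convex.

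The supplier's ideal production responds to shocks through the filter
$$\chi(z)=c_1+\sum_{i\ge1}\phi_{\Lambda_1+i}\,z^i .$$

**Theorem 1.** *Let $N=k=1$. Then $0<\Gamma<\infty$ and $\liminf_{\Delta\to0}\mathcal V(\Delta)/\Delta^{2/3}\ge\Gamma$. Suppose in addition that at least one of the following holds:*

*(a) $h_1<h_0$ or $b_1<b_0$;*

*(b) $\chi$ is an outer function, that is, the production filter is invertible.*

*Then*
$$\mathcal V(\Delta)=(\Gamma+o(1))\,\Delta^{2/3}\qquad\text{as }\Delta\to0 .$$

Condition (a) includes the usual assumption that holding is cheaper upstream. Condition (b) holds for i.i.d. demand. It also holds for AR(1) demand with unit lead times and any coefficient $|\theta|<1$, since then $\chi(z)=\big(1+\theta+\theta^2-(\theta+\theta^2)z\big)/(1-\theta z)$.

Both conclusions of the linear theory change. Where that theory finds a fixed percentage gain from sharing, the gain over all policies vanishes with $\Delta$. Where it finds no gain, the gain over all policies is positive for small $\Delta$, and has the same order as in the other case.

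The constant depends on the demand filter only through $\phi_0,\dots,\phi_{\Lambda_1}$. Under (a), the later coefficients can make $\chi$ invertible or not without changing $\Gamma$. The reason is that the retailer is sometimes outside the band. There a small change in its order has only a quadratic cost, so it can correct the supplier's forecasts almost for free.

In the symmetric case the convex program has a closed-form solution.

**Corollary 1.** *Let $N=k=L_1=1$ and $h_j=b_j$ for $j=0,1$. Let $p$ be even and nonincreasing on $[0,\infty)$. Then*
$$\Gamma=3(2A)^{1/3}\int_0^\infty p(s)^{1/3}\,Q(s)^{2/3}\,ds,\qquad Q(s)=\int_s^\infty\big[b_1-G_0'(|c_0|v)\big]^+p(v)\,dv .$$

**Example 2.** In Example 1 we have $G^*=2/\sqrt\pi\approx1.128$, $A=1/(24\sqrt\pi)$ and $Q(s)=\mathbb P(\epsilon_t>s)^2$. Numerical integration gives $\Gamma\approx0.190$. By (1) with $\kappa=1$, the stationary linear infimum without sharing is about $1.202$, which is 6.5% above $G^*$. When a standard deviation of demand is 100 units, the leading term $\Gamma\Delta^{2/3}$ is 0.8% of $G^*$. ◇

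The next result shows that conditions (a) and (b) cannot both be dropped.

**Proposition 2.** *Let $N=L_0=L_1=1$, $h_1>h_0$ and $b_1>b_0$. Let $D_t=d+\epsilon_t+\theta\epsilon_{t-3}$ with standard normal shocks. Then $\Gamma$ does not depend on $\theta$, but*
$$\liminf_{\Delta\to0}\mathcal V(\Delta)/\Delta^{2/3}\ge c\,|\theta|^{2/3}$$
*for a constant $c>0$ that does not depend on $\theta$.*

## 5. Longer Chains and Richer Forecasts

Now let $N$ and $k$ be arbitrary. The retailer can send one forecast for each upstream stage, or it can send the shocks that drive those forecasts. The shorter of these two messages has dimension
$$\nu=\min\big\{N,\ \dim\operatorname{span}\{\Phi_n:n\ge\Lambda_1\}\big\}.$$

**Theorem 2.** *For every $N$ and $k$, $\mathcal V(\Delta)=O(\Delta^{2/(2+\nu)})$. Suppose that either $\nu=1$, or else $h_0>h_1>\dots>h_\nu$ and each of the two families*
$$(c_0,\dots,c_{\nu-1})\qquad\text{and}\qquad(c_1,\dots,c_{\nu-1},c_N)$$
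*is linearly independent. Then*
$$\mathcal V(\Delta)=\Theta\big(\Delta^{2/(2+\nu)}\big)\qquad\text{as }\Delta\to0 .$$

To see where the exponent comes from, note that conveying $\nu$ numbers to precision $r$ takes about $r^{-\nu}$ distinct orders. The deviations cost about $\Delta r^{-\nu}$ and the imprecision costs about $r^2$. The theorem says that no policy improves on the balance of these two costs.

In particular, the exponent is $2/3$ for every two-tier chain, however rich the forecasts. It is also $2/3$ for a chain of any length when there is one source of shocks.

**Example 3 (Advance demand information).** Let all lead times equal one, and let holding costs fall strictly upstream. Let $D_t=d+\sum_{n=0}^{\bar n}\epsilon^{(n)}_{t-n}$ with $\bar n\ge2$, so that the retailer learns the $n$th component of demand $n$ periods ahead. The vector $\Phi_n$ has ones in coordinates $0,\dots,\min\{n,\bar n\}$ and zeros elsewhere. Hence the rank condition holds with $\nu=\min\{N,\bar n-1\}$.

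If demand is scaled by $\sigma$, sharing is worth order $\sigma^{\nu/(\nu+2)}$. With a long forecast horizon this is $\sigma^{1/3}$, $\sigma^{1/2}$ and $\sigma^{3/5}$ for one, two and three upstream stages. ◇

## 6. Discussion

Under the conditions of our theorems, the order of magnitude of the value of sharing is set by the size of the ordering unit and by the dimension of the information needed upstream. The fixed percentage losses found for stationary linear policies are thus not inherent in the absence of sharing. Explicit sharing matters most when a long chain could use forecasts at many horizons.

The results have limits. They are asymptotic in $\Delta$. The firms must know the demand model, agree on how orders are read, and record orders exactly. The unplanned order deviations studied by Cui et al. (2015) would call for a noisy version of the analysis. We have not found the exact constant when $N>1$, when $k>1$, or when both conditions of Theorem 1 fail.

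## Appendix. Proofs

We assume $\Delta\le1$. The positive constants $C,K,\alpha$ depend only on the model, and $C$ may change from line to line. "Long-run average" means $\limsup_T\frac1T\sum_{t\le T}$. We write $[v]_r$ for $v$ rounded coordinatewise to the nearest multiple of $r$.

### A.1. Preliminaries

**Lemma 1.** *Each $G_j$ has a bounded, continuous, positive second derivative. Its limiting slopes are $-\min_{i\le j}b_i$ and $\min_{i\le j}h_i$. Also $\alpha\min\{e^2,|e|\}\le H(e)\le Ke^2$. For $j\ge1$ the following hold.*

*(i) $R_j(x,m)\ge[\ell_j(m)+G_{j-1}'(x)m]^+$. For $x\in B_j$ the two sides differ by at most $Km^2$.*

*(ii) If $x\le\inf B_j$ and $m\ge m_j^*(x)$, or if $x\ge\sup B_j$ and $m\le m_j^*(x)$, then $R_j(x,m)\le K(m-m^*_j(x))^2$.*

*(iii) $R_j(x,m)\le K(x-\hat x)^2+K|m-m^*_j(\hat x)|$ for all $x,\hat x,m$.*

*(iv) If $x\ge\bar y:=\sup B_j$, then $R_j(x,m)\ge\alpha\min\{(x+m-\bar y)^2,1\}$.*

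*Proof.* By nondegeneracy, $\xi^j_t$ is a nonzero multiple of one shock coordinate plus an independent term. It therefore has a bounded, continuous, positive density $q_j$.

Suppose $F_j$ is convex with the stated limiting slopes, as $F_0$ is. Then $G_j$ has the same limiting slopes, and $G_j''(y)=\int q_j(y-x)\,dF_j'(x)$ is bounded, continuous and positive. The first-order conditions give the stated form of $m^*_{j+1}$. They also give $F_{j+1}'(x)=G_j'(x+m^*_{j+1}(x))$, which is $G_j'(x)$ clipped to $[-b_{j+1},h_{j+1}]$. This completes the induction. The bounds on $H$ follow.

Part (i) follows from convexity and Taylor's theorem, because $F_j\le G_{j-1}$ with equality on $B_j$.

In (ii), $\ell_j$ is linear on the half-line in question. Both $R_j(x,\cdot)$ and its one-sided derivative vanish at $m_j^*(x)$, so Taylor's theorem applies.

For (iii), the function $R_j(\cdot,m^*_j(\hat x))$ has a Lipschitz derivative and vanishes with that derivative at $\hat x$. Moreover $R_j$ is Lipschitz in $m$.

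For (iv), put $y=x+m$. We have $\ell_j(m)\ge-h_jm$ and $F_j(x)=G_{j-1}(\bar y)+h_j(x-\bar y)$. Therefore
$$R_j(x,m)\ge G_{j-1}(y)-G_{j-1}(\bar y)-h_j(y-\bar y).$$
The claim follows because $h_j=G_{j-1}'(\bar y)$ and $G_{j-1}''>0$. □

**Proof of Proposition 1.** If the cost is finite, every $M^j_t$ is integrable. By induction on $j$, so is every $X^j_t$. By (2), $\mathbb E\,\ell_0(M^0_t)=\mathbb E\,G_0(y^0_{t-L_0})$, and for $j\ge1$,
$$\mathbb E\big[G_{j-1}(y^{j-1}_t)+\ell_j(M^j_t)\big]=\mathbb E\,R_j(x^j_t,M^j_t)+\mathbb E\,G_j(y^j_{t-L_j}).$$
Fix $t>\Lambda_N$, apply the $j$th identity at time $t_j=t-\Lambda_{j-1}$, and add:
$$\sum_{j=0}^N\mathbb E\,\ell_j(M^j_{t_j})=G^*+\sum_{j=1}^N\mathbb E\,R_j(x^j_{t_j},M^j_{t_j})+\mathbb E\,H(y^N_{t-\Lambda_N}-y^*).$$
All terms are finite and nonnegative, so the bounded time shifts do not affect long-run averages. This proves the formula and the lower bound.

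Under FI, choose $M^j_t=[m_j^*(x^j_t)]_\Delta$ for $j\ge1$ and $X^N_t=[y^*+f^N_t]_\Delta$. Then $\mathcal R_t\le C\Delta$ by Lemma 1. □

**Lemma 2.** *Let $w$ be a positive function on a countable set with $\sum_\omega w(\omega)\le1$. There are pairwise disjoint residue classes $\mathcal A_\omega\subseteq\mathbb Z$ such that $\mathcal A_\omega$ has modulus at most $2/w(\omega)$.*

*Proof.* By Kraft's theorem (Cover and Thomas 2006, Section 5.2), there is a prefix-free binary code with word lengths $n_\omega=\lceil\log_2(1/w(\omega))\rceil$. Let $\mathcal A_\omega$ be the class modulo $2^{n_\omega}$ whose binary digits, read from the least significant, spell the word of $\omega$. The classes are disjoint because the code is prefix-free. □

For $0<r\le1$ we give $v\in r\mathbb Z$ the weight
$$w_r(v)=\tfrac r3(1+|v|)^{-2}.$$
These weights sum to at most one. A vector receives the product of the weights of its coordinates.

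### A.2. The One-Period Problem

Until Section A.4 we take $N=k=1$ and $r=\Delta^{1/3}$. Let $\mu$ be the measure $p(s)^{1/3}ds$. It is finite by Hölder's inequality and the moment assumption.

The function $a$ is nonnegative. It is positively homogeneous and Lipschitz in $m$, and it satisfies $|a(x,m)-a(x',m)|\le C|m||x-x'|$. Let $\gamma_W(u)$ be the infimum of $J(u,\pi)$ over kernels supported in $|m|\le W$. For such kernels,
$$|J(u,\pi)-J(u',\pi)|\le CW|u-u'|. \tag{A1}$$

**Lemma 3.** *The function $\gamma$ is positive, bounded and uniformly continuous. For $W\ge1$, $\gamma_W\le\gamma+CW^{-2/3}$.*

*Proof.* The kernel that is uniform on $[0,1]$ shows that $\gamma\le C$. Nearly optimal kernels therefore have $\|\rho_\pi\|_3\le C$.

Given such a kernel, spread its mass on $m>W$ uniformly over $[0,W]$, and its mass on $m<-W$ uniformly over $[-W,0]$. The first term of $J$ does not increase, and $\|\rho_\pi\|_3$ increases by at most $\mu(\mathbb R)W^{-2/3}$. This proves the bound on $\gamma_W$. By (A1), $\gamma$ is a uniform limit of Lipschitz functions, so it is uniformly continuous.

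For positivity, fix $u$ and choose a compact interval $I$ of positive length with $u-c_0I\subset B_1$. On $I$, the product $p(s)a(u-c_0s,m)$ is at least a positive constant times $|m|$. If $\int_I\int_{|m|>1}\pi\ge|I|/2$, the first term of $J$ is bounded away from zero. Otherwise $\int_{-1}^1\rho_\pi\ge\frac12|I|\min_Ip^{1/3}$, and Hölder's inequality bounds the second term away from zero. □

**Lemma 4 (Converse).** *Let $\eta>0$, and let $\Delta$ be sufficiently small. For every $u\in\mathbb R$, every measurable $M:\mathbb R\to\Delta\mathbb Z$ and every $\hat s:\Delta\mathbb Z\to\mathbb R$,*
$$\int p(s)\Big[a\big(u-c_0s,M(s)\big)+H\big(c_1(\hat s(M(s))-s)\big)\Big]ds\ \ge\ r^2(\gamma(u)-\eta).$$

*Proof.* Write the two parts of the integral as $r^2V_1$ and $r^2V_2$. We may assume that $V_1+V_2\le\sup\gamma$.

Fix $\theta\in(0,1/2)$, and choose $S$ with $\mu(\{|s|>S\})\le\theta$. Then choose $\delta>0$ such that:

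- $H(c_1z)\ge(1-\theta)12Az^2$ for $|z|\le\delta$;
- $p(s)\ge(1-\theta)p(s')$ for $s,s'\in[-S,S]$ with $|s-s'|\le2\delta$.

For $i\in\mathbb Z$ let
$$E_i=\{s\in[-S,S]:M(s)=i\Delta,\ |s-\hat s(i\Delta)|\le\delta\},$$
and let $E_*$ be the complement of their union. By Markov's inequality, the set where $|s-\hat s(M(s))|>\delta$ has probability at most $Cr^2/\min H(\pm c_1\delta)$. Since $p$ is bounded below on $[-S,S]$, we get $\mu(E_*)\le2\theta$ for small $\Delta$. Since $p$ is bounded above, $\int_{E_*}p\le C\theta$.

A set of Lebesgue measure $\lambda$ has second moment at least $\lambda^3/12$ about any point. Applying this to each $E_i$ gives
$$r^2V_2\ge(1-\theta)^2A\sum_i\mu(E_i)^3. \tag{A2}$$

Let $\pi(s,\cdot)$ be uniform on $[ir,(i+1)r)$ for $s\in E_i$, and uniform on $[0,1]$ for $s\in E_*$. Since $i\Delta=r^2\cdot ir$, the first term of $J(u,\pi)$ is at most $V_1+C(r+\theta)$. By the triangle inequality,
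$$\|\rho_\pi\|_3\le\Big(r^{-2}\sum_i\mu(E_i)^3\Big)^{1/3}+2\theta .$$
By (A2) and the bound on $V_2$, the second term of $J(u,\pi)$ is at most $V_2+C\theta$. Hence $\gamma(u)\le V_1+V_2+C(r+\theta)$. Choose $\theta$ small and then $\Delta$ small. Neither choice depends on $u$, $M$ or $\hat s$. □

**Lemma 5 (Quantizers).** *Let $\pi$ be a kernel supported in $|m|\le W$ with $\|\rho_\pi\|_3<\infty$, and let $S,\eta>0$. For small $\Delta$, the interval $[-S,S]$ can be divided into intervals, called cells, with the following properties. The cells have length $O(r)$ and carry distinct labels in $\Delta\mathbb Z\cap[-Wr^2,Wr^2]$. If $M(s)$ and $\hat s(s)$ are the label and midpoint of the cell containing $s$, then for every $u$,*
$$\int_{-S}^Sp(s)\Big[a\big(u-c_0s,M(s)\big)+12A(\hat s(s)-s)^2\Big]ds\le r^2\big(J(u,\pi)+\eta\big).$$

*Proof.* Divide $[-W,W)$ into half-open intervals $U_l$ of a common small length $\delta$. Divide $[-S,S]$ into $n_\delta$ intervals $I_i$ of length at most $\delta$. Put
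$$\pi_{il}=\int_{I_i}\int_{U_l}\pi(s,m)\,dm\,d\mu(s),\qquad \sigma_l=\sum_i\pi_{il}.$$
Split each $I_i$ into consecutive intervals $I_{il}$ with $\mu(I_{il})=\pi_{il}$.

Fix $l$ with $\sigma_l>0$. Cut each $I_{il}$ into cells of $\mu$-measure $\lambda_l=(1+\delta)\sigma_lr/\delta$, allowing one smaller cell at the end. These cells have length $O(r)$. Their total number over $i$ is at most $\delta/((1+\delta)r)+n_\delta$, which is below $\delta/r-1$ for small $r$. They can therefore receive distinct labels in $\Delta\mathbb Z\cap r^2U_l$.

A cell $E$ contributes at most $(1+o(1))A\mu(E)^3$ to the quadratic term, uniformly over cells. Hölder's inequality gives $\sigma_l^3\le\delta^2\int_{U_l}\rho_\pi^3$. The quadratic term is thus at most
$$(1+o(1))A\sum_l\sigma_l\lambda_l^2\le(1+o(1))(1+\delta)^2r^2A\int\rho_\pi^3 .$$

For the other term, compare the measure $\pi(s,m)\,dm\,d\mu(s)$ with the image of $\mu$ under $s\mapsto(s,M(s)/r^2)$. Both give mass $\pi_{il}$ to $I_i\times U_l$. The functions $p(s)^{2/3}a(u-c_0s,m)$, indexed by $u$, are equicontinuous on $[-S,S]\times[-W,W]$. Their integrals over this rectangle against the two measures therefore differ by a quantity that tends to zero with $\delta$, uniformly in $u$. Choose $\delta$ small and then $\Delta$ small. □

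### A.3. The Two-Tier Results

Write $L=L_1$, $B=B_1$, $x_t=x^1_t$, $M_t=M^1_t$ and $e_t=y^1_t-y^*$. For $t\ge L$,
$$x_t=e_{t-L}+u_t-c_0\epsilon_t . \tag{A3}$$
Let
$$P_t=f^1_t-f^1_{t-1}=g_t+c_1\epsilon_t,\qquad g_t=d+\sum_{i\ge1}\phi_{\Lambda_1+i}\,\epsilon_{t-i}.$$
Under any policy, the supplier's order in period $t$ is
$$X^1_t-X^1_{t-1}=P_t+e_t-e_{t-1}. \tag{A4}$$

**Proof of Theorem 1.** Lemma 3 gives $0<\Gamma<\infty$. By Proposition 1, $\mathcal V(\Delta)=\mathcal C^{\rm NS}(\Delta)-G^*+O(r^3)$.

*Lower bound.* It suffices to consider NS policies of cost at most $G^*+\Gamma r^2$. Condition on $\mathcal F_{t-1}$. Then $M_t$ is a function of $\epsilon_t$, and the supplier's order is a function of $M_t$. By (A4), $e_t=c_1(\hat s(M_t)-\epsilon_t)$ for some function $\hat s$. Lemma 1(i), (A3) and Lemma 4 give
$$\mathbb E\mathcal R_t\ge r^2\big(\mathbb E\,\gamma(u_t+e_{t-L})-\eta\big).$$

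The long-run average of $\mathbb EH(e_t)$ is at most $\Gamma r^2$. For each fixed $\delta>0$, the long-run average of $\mathbb P(|e_t|>\delta)$ is therefore $O(r^2)$, uniformly over these policies. Since $\gamma$ is bounded and uniformly continuous, the cost is at least $G^*+(\Gamma-2\eta)r^2$ for small $\Delta$.

*Upper bound, Step 1: parameters.* Fix $\eta\in(0,1)$. Choose $W\ge1$ with $\gamma_W\le\gamma+\eta$, and put $\beta=(\eta/W)^2$. Choose $S$ such that, for $t\ge L$,
$$\mathbb P(|u_t|>S-1)+\mathbb P(|\epsilon_t|>S-1)\le\beta .$$

By (A1) and compactness, there are finitely many kernels supported in $|m|\le W$ such that, for each $|u|\le S$, one of them has $J(u,\pi)\le\gamma(u)+2\eta$. Let $\mathcal Q(u)$ be the quantizer that Lemma 5 provides for the first such kernel.

Choose $0<\delta\le\eta/W$ so small that $p(s-\zeta)\le(1+\eta)p(s)$ for $|s|\le S$ and $|\zeta|\le\delta$, and that $\gamma$ varies by at most $\eta$ over any distance up to $\delta$.

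Step 3 fixes an integer $n$ and a precision $\tau\le1$. Constants written $C'$ may depend on all these parameters, but not on $\Delta$ or $t$.

*Step 2: the policy.* The supplier holds estimates $\hat u_t,\hat g_t$ of $u_t,g_t$. They are computed from orders before period $t$, as described in Step 3, so the retailer knows them too. By (A4), the supplier's ideal order is $v_t=P_t-e_{t-1}$, and $e_t$ is its actual order minus $v_t$. Put
$$s_t=\frac{v_t-\hat g_t}{c_1}=\epsilon_t+\zeta_t,\qquad \zeta_t=\frac{g_t-\hat g_t-e_{t-1}}{c_1},$$
$$\mathcal G_t=\{|\zeta_t|\le\delta,\ |\hat u_t-u_t|\le\delta\},\qquad Y_t=\big(\mathbb E[u_{t+i}\mid\mathcal F_t],\ \mathbb E[g_{t+i}\mid\mathcal F_t]\big)_{1\le i\le n}.$$
Both $\zeta_t$ and the event $\mathcal G_t$ are $\mathcal F_{t-1}$-measurable.

We use two kinds of coded message. A *backup message* is a point of $r\mathbb Z$. A *free message* is a point of $\eta r\mathbb Z\times(\tau\mathbb Z)^{2n}$. Give each message half the weight defined after Lemma 2, and let $\mathcal A_\omega$ be the resulting classes. The retailer acts in one of three modes.

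- **Regular.** If $x_t\in B$, $\mathcal G_t$ holds, $|\hat u_t|\le S$ and $|s_t|\le S$, then $M_t$ is the label of the cell of $\mathcal Q(\hat u_t)$ that contains $s_t$.
- **Backup.** If $x_t\in B$ and the period is not regular, let $\omega=[v_t]_r$. Then $M_t$ is the least element of $\Delta\mathcal A_\omega$ strictly above $Wr^2$.
- **Free.** If $x_t\notin B$, let $\omega=([v_t]_{\eta r},[Y_t]_\tau)$. When $x_t\le\inf B$, $M_t$ is the least element of $\Delta\mathcal A_\omega$ strictly above $m_1^*(x_t)+Wr^2$. When $x_t\ge\sup B$, it is the greatest element strictly below $m_1^*(x_t)-Wr^2$.

The supplier observes its own shortfall $M_t$. If $|M_t|\le Wr^2$, the period is regular, and it orders $[\hat g_t+c_1\hat s]_\Delta$, where $\hat s$ is the midpoint of the labeled cell. Otherwise it decodes $\omega$ and orders the transmitted value of $v_t$, rounded to $\Delta\mathbb Z$.

In every mode, and whatever the quality of the estimates,
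$$|e_t|\le C'r\qquad(t\ge1). \tag{A5}$$
By (A4), the supplier's own orders therefore reveal $P_t$ to within $2C'r$ for $t\ge2$.

*Step 3: the estimates.* We arrange that $\mathbb P(\mathcal G_t^c)\le\beta$ for small $\Delta$ and large $t$.

Suppose first that (a) holds. Then the complement of $B$ contains a half-line. We have $x_t=y^*+e_{t-L}-\xi^1_t$, and the values of $\xi^1_t$ at times $L$ apart are i.i.d. with a positive density. Once $|e_t|\le1$ for all $t\ge1$, the probability that $n$ consecutive late periods contain no free period is at most $(1-\beta_0)^{\lfloor n/L\rfloor}$, where $\beta_0>0$ depends only on the model. Choose $n$ to make this at most $\beta$.

Let $t'$ be the last free period before $t$, and suppose $t-t'\le n$. The equations
$$P_{t'+i}=\mathbb E[g_{t'+i}\mid\mathcal F_{t'}]+\sum_{l=1}^{i-1}\phi_{\Lambda_1+l}\,\epsilon_{t'+i-l}+c_1\epsilon_{t'+i},\qquad 1\le i<t-t',$$
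form a triangular system for $\epsilon_{t'+1},\dots,\epsilon_{t-1}$ with diagonal $c_1\ne0$. Hence $(u_t,g_t)$ is an affine function of $Y_{t'}$ and $P_{t'+1},\dots,P_{t-1}$, with coefficients that depend only on $t-t'$.

The supplier evaluates this function at $[Y_{t'}]_\tau$ and at its own past orders. The error is at most $C_n(\tau+C'r)$, where $C_n$ depends only on $n$ and the model. For $\tau$ small and then $\Delta$ small, $\mathcal G_t$ holds. If there is no such $t'$, set $\hat u_t=\hat g_t=0$.

Now suppose that (a) fails and (b) holds. Then $B=\mathbb R$ and no free messages are sent. By Beurling's theorem, the polynomial multiples of an outer function are dense in the Hardy space $\mathbb H^2$ (Beurling 1949). Thus $u_t-y^*$ and $g_t-d$ are approximated arbitrarily well in mean square by fixed finite linear combinations of $P_{t-1}-d,\dots,P_{t-n}-d$, uniformly in large $t$. The supplier uses these combinations with its own orders in place of the $P$'s. Chebyshev's inequality and (A5) give the claim.

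*Step 4: the regret.* Let $\Delta$ be small and $t$ large. The moments of $v_t$ are bounded by model constants, and those of $Y_t$ by constants $C'$.

In a free period, Lemma 2 gives $|M_t-m_1^*(x_t)|\le C'r^2(1+|v_t|+|Y_t|)^{4n+2}$. Also $|e_t|\le\eta r+\Delta$. By Lemma 1(ii), free periods contribute at most $C'r^4+C\eta^2r^2$ to $\mathbb E\mathcal R_t$.

In a backup period, $|M_t|\le r^2\big(W+12(2+|v_t|)^2\big)$ and $|e_t|\le r$. Such a period has probability at most $2\beta$. By Lemma 1(iii) and the Cauchy–Schwarz inequality, backup periods contribute at most $CW\sqrt\beta\,r^2=C\eta r^2$.

In a regular period, (A3) and (A5) give $|x_t-(\hat u_t-c_0s_t)|\le C\delta+C'r$. Also $e_t=c_1(\hat s-s_t)+O(\Delta)$. By Lemma 1(i) and a Taylor expansion of $H$,
$$\mathcal R_t\le a(\hat u_t-c_0s_t,M_t)+12A(\hat s-s_t)^2+r^2\big(CW\delta+o(1)\big),$$
where the $o(1)$ term is deterministic. Given $\mathcal F_{t-1}$, the variable $s_t$ has density $p(\cdot-\zeta_t)$. On $\mathcal G_t$ this density is at most $(1+\eta)p$ on $[-S,S]$, and $\gamma(\hat u_t)\le\gamma(u_t)+\eta$. By Lemma 5, regular periods contribute at most
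$$r^2\Big[(1+\eta)\big(\mathbb E\,\gamma(u_t)+4\eta\big)+C\eta+o(1)\Big].$$

Adding the three modes gives $\mathbb E\mathcal R_t\le r^2(\Gamma+C\eta+o(1))$. Since $\eta$ is arbitrary, Proposition 1 completes the proof. □

**Proof of Corollary 1.** By symmetry $u_t=y^*=0$, and we may take $c_0>0$. Put $\bar a(s)=[b_1-G_0'(c_0|s|)]^+$. Then $a(-c_0s,m)\ge\bar a(s)|m|$, with equality when $ms\ge0$.

Given a kernel $\pi$, let $\bar\rho(z)=(\rho_\pi(z)+\rho_\pi(-z))/2$. For $z\ge0$ define $s(z)\in[0,\infty]$ by $\mu([0,s(z)])=\int_0^z\bar\rho$. The $\mu$-mass that $\pi$ sends to $\{|m|>z\}$ equals $\mu(\{|s|>s(z)\})$. The function $p^{2/3}\bar a$ is nonincreasing in $|s|$, so its integral over that mass is at least $2Q(s(z))$. Integrating over $z$, and using convexity and the inequality of arithmetic and geometric means, we get
$$J(0,\pi)\ge2\int_0^\infty\big[Q(s(z))+A\bar\rho(z)^3\big]dz\ge3(2A)^{1/3}\int_0^\infty Q(s(z))^{2/3}\bar\rho(z)\,dz .$$
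The last integral equals $\int_0^\infty Q^{2/3}d\mu$.

Conversely, fix $\theta>0$. Let $m(s)$ be the odd function with $m'=\big(2Ap/(Q+\theta p)\big)^{1/3}$ on $[0,\infty)$. The image of $\mu$ under $m$ has a density $\rho$ with $\int\rho^3=2\int_0^\infty p/(m')^2$. The deterministic assignment $s\mapsto m(s)$ therefore has cost
$$2\int_0^\infty\Big[Qm'+\frac{Ap}{(m')^2}\Big]ds\le3(2A)^{1/3}\int_0^\infty(Q+\theta p)^{2/3}d\mu .$$
Adding independent uniform noise on $[0,\theta]$ to $m(s)$ produces a kernel. This does not increase $\|\rho\|_3$, and it adds at most $C\theta$ to the first term of $J$. Let $\theta\to0$. □

**Proof of Proposition 2.** The functions $G_0,G_1,R_1,H$ and the numbers $c_0=c_1=1$ do not depend on $\theta$. Neither does $\Gamma$, nor any constant below. We may assume $\theta\ne0$.

Take a finite $V>\liminf\mathcal V(\Delta)/r^2$. Along a sequence $\Delta\to0$ there are NS policies of cost at most $G^*+Vr^2$. Lemma 1(i) gives $R_1(x,m)\ge\min\{h_1-h_0,b_1-b_0\}|m|$. For small $\Delta$, the long-run averages of $\mathbb E|M_t|$ and $\mathbb E|e_t|$ are therefore at most $CVr^2$ and $C\sqrt V\,r$, respectively.

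Write $\mathsf H$ for entropy and $\mathsf h$ for differential entropy. Here $P_t=d+\epsilon_t+\theta\epsilon_{t-1}$. Given $\epsilon_T$, the vector $(P_2,\dots,P_T)$ is a triangular image of $(\epsilon_1,\dots,\epsilon_{T-1})$ with diagonal $\theta$. Hence $\mathsf h(P_2,\dots,P_T)\ge(T-1)\log|\theta|$.

The seed and $M_1,\dots,M_T$ determine the supplier's orders through period $T$. The maximum-entropy bounds give $\mathsf H(Z)\le\log\big(C(1+\mathbb E|Z|)\big)$ for integer $Z$, and $\mathsf h(Z)\le\log(C\,\mathbb E|Z|)$ for real $Z$. With (A4) they yield
$$\mathsf h(P_2,\dots,P_T)\le\sum_{t=1}^T\log\Big(C+\frac{C\,\mathbb E|M_t|}\Delta\Big)+\sum_{t=2}^T\log\big(C\,\mathbb E|e_t-e_{t-1}|\big).$$
Divide by $T$, apply Jensen's inequality, and let $T\to\infty$. This gives $|\theta|\le C(1+V/r)\sqrt V\,r$. Letting $r\to0$ gives $|\theta|\le CV^{3/2}$. □

### A.4. Serial Chains

**Proof of Theorem 2.** Put $r=\Delta^{1/(2+\nu)}$. Since $\Delta=o(r^2)$, Proposition 1 shows that it suffices to bound $\mathcal C^{\rm NS}(\Delta)-G^*$ above and below by positive multiples of $r^2$.

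*Upper bound.* We first define a process $Z_t\in\mathbb R^\nu$ that vanishes for $t\le0$. If $\nu=N$, let $Z_t=\big(f^j_t-d\,(t+\Lambda_j)\big)_{1\le j\le N}$. Otherwise let $Z_t$ be the orthogonal projection of $\sum_{s\le t}\epsilon_s$ onto $\operatorname{span}\{\Phi_n:n\ge\Lambda_1\}$, identified with $\mathbb R^\nu$. In the second case, summation by parts gives
$$f^j_t=d\,(t+\Lambda_j)+c_j\cdot Z_t+\sum_{i\ge1}\phi_{\Lambda_j+i}\cdot Z_{t-i}\qquad(j\ge1).$$

Let $\omega_t=[Z_t]_r-[Z_{t-1}]_r$. In both cases, $\omega_1,\dots,\omega_t$ determine estimates $\hat f^j_t$ with $|\hat f^j_t-f^j_t|\le Cr$ for $j\ge1$. The moments of $\omega_t$ are bounded uniformly in $t$ and $r$. Put $\hat f^0_t=f^0_t$. Lemma 2 provides disjoint classes $\mathcal A_\omega$, for $\omega\in(r\mathbb Z)^\nu$, with moduli at most $Cr^{-\nu}(1+|\omega|)^{2\nu}$.

Stage $j<N$ computes $\hat x=X^{j+1}_{t-L_{j+1}}-\hat f^j_t$. It orders so that $M^{j+1}_t$ is the least element of $\Delta\mathcal A_{\omega_t}$ that is at least $m^*_{j+1}(\hat x)$. Stage $j+1$ then reads $\omega_t$ from its own shortfall. Stage $N$ sets $X^N_t=[y^*+\hat f^N_t]_\Delta$.

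By induction on $t$, all orders of stages $1,\dots,N$ are functions of the messages sent so far. Stage $j$ can therefore compute $X^{j+1}_{t-L_{j+1}}$, and the policy is feasible under NS. By Lemma 1(iii),
$$\mathbb E\mathcal R_t\le C(r^2+\Delta r^{-\nu})=2Cr^2 .$$

*Lower bound.* It suffices to consider NS policies of cost at most $G^*+1$. For such a policy, the long-run average of each $\mathbb E|M^j_t|$ is at most $C$. By (2) and induction on $j$, the same holds for $\mathbb E|x^j_t|$ and $\mathbb E|y^j_t|$.

The variable $u^j_t=x^j_t+c_{j-1}\cdot\epsilon_t$ is $\mathcal F_{t-1}$-measurable. By Markov's inequality, there is a model constant $W$ for which the events $\mathcal U_t=\{\max_{1\le j\le\nu}|u^j_t|\le W\}$ satisfy
$$\liminf_T\frac1T\sum_{t\le T}\mathbb P(\mathcal U_t)\ge\frac12 .$$

Let $\mathcal J=\{1,\dots,\nu-1\}\cup\{N\}$. Put $\bar y_N=y^*$, and put $\bar y_j=\sup B_{j+1}$ for $1\le j<\nu$. These endpoints are finite by Lemma 1 and the assumption on holding costs. Fix a nonempty bounded open interval $I$ whose closure lies in $B_1$, and let
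$$\mathcal E_t=\{x^1_t\in I,\ \ x^{j+1}_t>\bar y_j\ \text{ for }1\le j<\nu\}.$$

Because $c_0,\dots,c_{\nu-1}$ are linearly independent, $\mathcal E_t$ requires $\epsilon_t$ to lie in a nonempty open set determined by $(u^1_t,\dots,u^\nu_t)$. The probability of this set is positive, and it is lower semicontinuous in that vector. Hence $\mathbb P(\mathcal E_t\mid\mathcal F_{t-1})\ge\beta$ on $\mathcal U_t$, for a model constant $\beta>0$. On $\mathcal E_t$, Lemma 1 gives, after decreasing $\alpha$ if necessary,
$$\mathcal R_t\ge\alpha|M^1_t|+\alpha\sum_{j\in\mathcal J}\min\{(y^j_t-\bar y_j)^2,1\}. \tag{A6}$$

Given $\mathcal F_{t-1}$, every upstream order in period $t$ is a function of $M^1_t$. Moreover,
$$y^j_t=X^j_t-\mathbb E[f^j_t\mid\mathcal F_{t-1}]-c_j\cdot\epsilon_t .$$
The vector $(c_j\cdot\epsilon_t)_{j\in\mathcal J}$ has a bounded density, because $(c_j)_{j\in\mathcal J}$ is linearly independent. There are at most $3r^{-\nu}$ points of $\Delta\mathbb Z$ in $[-r^2,r^2]$. A union bound over these values of $M^1_t$ gives, for $0<\theta\le1$,
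$$\mathbb P\Big(|M^1_t|\le r^2,\ \max_{j\in\mathcal J}|y^j_t-\bar y_j|\le\theta r\ \Big|\ \mathcal F_{t-1}\Big)\le3r^{-\nu}\,C(\theta r)^\nu=3C\theta^\nu .$$

Choose $\theta$ to make this at most $\beta/2$. Then (A6) gives $\mathbb E[\mathcal R_t\mid\mathcal F_{t-1}]\ge\alpha\beta\theta^2r^2/2$ on $\mathcal U_t$. By Proposition 1, the policy costs at least $G^*+\alpha\beta\theta^2r^2/4$. □

## References

Bennett WR (1948) Spectra of quantized signals. *Bell System Tech. J.* 27.

Beurling A (1949) On two problems concerning linear transformations in Hilbert space. *Acta Math.* 81.

Cachon GP, Fisher M (2000) Supply chain inventory management and the value of shared information. *Management Sci.* 46.

Caldentey R, Giloni A, Hurvich C, Zhang Y (2025) Information design and sharing in supply chains. *Math. Oper. Res.*

Caldentey R, Giloni A, Hurvich C, Talwai P, Zhang Y (2026) Binomial smoothing for inventory and information control in supply chains. arXiv:2606.10342.

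Chen F (1998) Echelon reorder points, installation reorder points, and the value of centralized demand information. *Management Sci.* 44.

Chen G, Gündüz D (2026) The control plant as a communication channel: Implicit communication for decentralized LQG control. arXiv:2605.01903.

Chen L, Lee HL (2009) Information sharing and order variability control under a generalized demand model. *Management Sci.* 55.

Clark AJ, Scarf H (1960) Optimal policies for a multi-echelon inventory problem. *Management Sci.* 6.

Cover TM, Thomas JA (2006) *Elements of Information Theory*, 2nd ed. (Wiley).

Cui R, Allon G, Bassamboo A, Van Mieghem JA (2015) Information sharing in supply chains: An empirical and theoretical valuation. *Management Sci.* 61.

Gaur V, Giloni A, Seshadri S (2005) Information sharing in a supply chain under ARMA demand. *Management Sci.* 51.

Grover P, Sahai A (2010) Implicit and explicit communication in decentralized control. arXiv:1010.4854.

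Lee HL, So KC, Tang CS (2000) The value of information sharing in a two-level supply chain. *Management Sci.* 46.

Panter PF, Dite W (1951) Quantization distortion in pulse-count modulation with nonuniform spacing of levels. *Proc. IRE* 39.

Raghunathan S (2001) Information sharing in a supply chain: A note on its value when demand is nonstationary. *Management Sci.* 47.

Sandell NR, Athans M (1974) Solution of some nonclassical LQG stochastic decision problems. *IEEE Trans. Automat. Control* 19.

Talwai P, Caldentey R, Giloni A, Hurvich C, Simchi-Levi D, Zhang Y (2026) Designing information delays in supply chains. arXiv:2601.00265.

Wen CX, Hurvich CM, Zhang Y (2026) Replenishment timing and the value of information sharing. arXiv:2612.49223.

Witsenhausen HS (1968) A counterexample in stochastic optimum control. *SIAM J. Control* 6.
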